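# Bayesian Networks: a Complete Dichotomy for Non-Frequentist Parametrization, and the Price of Stability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When the structure of a Bayesian network is wrong, maximum likelihood is unstable, and other global criteria have been proposed for fitting its parameters. We determine which ones can be optimized. The classification covers all f-divergences that penalize every discrepancy, and all such separable criteria that are homogeneous of another positive degree, including the $L^2$ loss. If one explicit function of one variable is convex, the best parameters can be computed in polynomial time for every structure. Otherwise they are NP-hard to approximate, even with complete data and two parents per node. Every criterion on the tractable side breaks down under an arbitrarily small fraction of outliers. Unless P = NP, minimizing the worst error on expectations of functions with bounded $r$-th moment is tractable exactly for $2\le r\le3$.

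**RÉSUMÉ.** Nous classons les critères globaux d'ajustement des paramètres d'un réseau bayésien. Une condition explicite de convexité sépare les cas polynomiaux des cas NP-difficiles, et aucun critère qui la vérifie ne résiste aux données aberrantes.

**KEYWORDS:** parameter learning, minimum-divergence estimation, robustness, complexity dichotomy.

## 1. Introduction

With a known structure and complete data, maximum likelihood fills the tables of a Bayesian network by counting. Gelly and Teytaud (2006) raised two objections to this frequentist method. First, a user who evaluates expectations needs a norm of $P-Q$ to be small, where $P$ is the target and $Q$ the network. Second, counting can give very poor results when the structure does not match the data.

They proposed to minimize $\|P-Q\|_2^2$ over all tables at once. They found this much more expensive than counting, treated small networks by quasi-Newton descent, and expected better inference algorithms to reach larger ones.

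Their proposal raises a general question. *Which criteria can replace the likelihood without losing tractability, and is one of them stable?* We answer it for a class containing both their loss and the likelihood.

Section 2 describes the results and section 3 relates them to earlier work. Section 4 gives the definitions. Section 5 states the dichotomy and proves its hardness part. Section 6 draws consequences for learning, and section 7 gives the algorithm.

## 2. Overview of results

For a smooth f-divergence that tolerates unobserved states, an interior optimum is a frequency count in which each example has been reweighted. The weight depends on the ratio $Q(x)/P(x)$. Theorem 1 says that the criterion is tractable if a badly explained example never receives less weight than a better explained one. Any failure of this monotonicity, however small, makes approximation NP-hard. All remaining criteria of our class are NP-hard too.

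| Criterion | Parameter fitting |
|---|---|
| Likelihood, Pearson's $\chi^2$, power divergences of order $\alpha\ge1$ | polynomial |
| Power divergences of order $\alpha<1$, including Hellinger and reverse KL | NP-hard |
| Total variation, Jensen–Shannon | NP-hard |
| $L^2$ loss, $L^\gamma$ losses for $\gamma\ne1$, density power divergences | NP-hard within every constant factor |
| Worst error on expectations of functions with $r$-th moment at most 1 under $Q$ | polynomial for $2\le r\le3$, NP-hard for all other $r>1$ |

The main difficulty is that the learner chooses every table, so a reduction cannot impose any part of the network. Lemma 1 builds data that force almost all of a prescribed computation while leaving selected parameters free. Lemma 2 then turns an arbitrary defect of convexity into a binary choice.

## 3. Parameter learning beyond the likelihood

### 3.1. *Minimum-divergence estimation*

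The robustness of minimum-divergence estimators is classical (Beran, 1977; Lindsay, 1994; Basu *et al.*, 1998). Their interpretation through the weights given to residuals follows Lindsay. The convexity behind our algorithm is elementary, and Ryu and Boyd (2014) used it for the $\chi^2$ objective in exponential families. Our contribution is the converse: nothing else in the class is tractable.

In linear regression, Yu *et al.* (2012) point out that convex losses are not robust and that bounded losses are NP-hard. This is the closest analogue we know. The dichotomy below also decides the unbounded non-convex cases.

### 3.2. *Complexity results for networks*

Greiner *et al.* (1997) prove that fitting tables to labelled conditional queries is NP-hard. Their objective is not a divergence from a joint law. Other results concern evaluating distances between two given networks (Bhattacharyya *et al.*, 2022), or approximating a succinctly described target (Leland and Choi, 2025). Our target is an explicit list of examples.

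Rohatgi *et al.* (2025) obtain cryptographic hardness of Hellinger fitting for autoregressive linear models. Cheng *et al.* (2018) learn networks robustly under assumptions on the tables, by filtering the examples. We know of no earlier classification of fitting criteria for Bayesian networks.

Three ideas in our proofs are borrowed. Simulating gates by nodes goes back to Cooper (1990). Correcting one value from a few random ones comes from Blum *et al.* (1993). Reducing Max-Cut to a cost with two minimizers is standard for valued constraints on finite domains (Cohen *et al.*, 2006; Thapper and Živný, 2016).

## 4. Problem definition and notations

### 4.1. *Notations*

A **structure** $G$ is a directed acyclic graph on $a$ binary variables, all observed. A **row** is a node together with values of its parents. Each of the $R$ rows carries a parameter $\theta\in[0,1]$, and its two **entries** are $\theta$ and $1-\theta$. The probability $Q(x)$ is the product of the $a$ entries used by $x$. We write $\mathcal B(G)$ for the set of these laws, and $P$ for the empirical law of $n$ examples.

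A **criterion** is a function $D(P,Q)=\sum_x d(P(x),Q(x))$, where

$$d(p,q)=p^\gamma g(q/p)\quad(p>0),\qquad d(0,q)=\kappa q^\gamma\quad(q>0),\qquad d(0,0)=0 .$$

We require that:

- $\gamma>0$ and $\kappa\in[0,\infty]$;
- $g:[0,\infty)\to[0,\infty]$ is continuous, is finite on $(0,\infty)$, and vanishes exactly at 1;
- if $\gamma=1$, then $g$ is convex and $\kappa=\lim_{s\to\infty}g(s)/s$, so that $D$ is an f-divergence.

The $L^2$ loss has $\gamma=2$, $g(s)=(s-1)^2$ and $\kappa=1$. The likelihood has $\gamma=1$ and $g(s)=s-1-\ln s$.

Put $\mathrm{opt}=\inf_{Q\in\mathcal B(G)}D(P,Q)$. The natural scale of $D$ is $\|P\|_\gamma^\gamma=\sum_xP(x)^\gamma$, which equals 1 for f-divergences. The condition that governs tractability is

> **(LC)** $\quad\gamma=1$, $\ \kappa<\infty$, and $h(t)=g(e^t)-\kappa e^t$ is convex on $\mathbb R$.

We set $h(-\infty)=g(0)$.

### 4.2. *Preliminary propositions*

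**Proposition A:** *If $\gamma=1$ and $\kappa<\infty$, then $h$ is nonincreasing, it is strictly decreasing on $(-\infty,0]$, and*

$$D(P,Q)=\kappa+\sum_{x:P(x)>0}P(x)\,h\!\left(\ln\frac{Q(x)}{P(x)}\right).\tag{1}$$

*Under (LC), $D$ is a convex function of the parameters.*

**Proof:** The slopes of $g$ are at most $\kappa$, and $g$ is strictly decreasing on $(0,1]$. This gives the monotonicity of $h$. For (1), use $d(p,q)=p\,h(\ln(q/p))+\kappa q$ for $p>0$, and $\sum_xQ(x)=1$. Finally, $\ln Q(x)$ is concave in the parameters, and a nonincreasing convex function of a concave function is convex. ∎

We use two results of Håstad (2001), whose thresholds are $7/8$ and $16/17$.

**Proposition B:** *The following tasks are NP-hard.*

1. *Given a satisfiable CNF formula with three distinct variables per clause, find an assignment violating at most $1/10$ of the clauses.*
2. *Given a multigraph, find a cut of size at least $0.96$ times the maximum.*

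A maximum cut contains at least half of the edges. So it is also NP-hard to find a cut whose fraction of uncut edges is within $1/50$ of the minimum.

## 5. Complexity results

### 5.1. *The dichotomy*

**Theorem 1:** *Let $D$ be a criterion.*

1. *Suppose that (LC) holds, and that $\kappa$ and the values of $g$ at positive rationals can be computed to any number of digits in polynomial time. Then, for every structure, tables with $D(P,Q)\le\mathrm{opt}+\epsilon$ can be found in time polynomial in $R$, $n$ and $\log(1/\epsilon)$.*

2. *Suppose that (LC) fails. Then there is a constant $\epsilon>0$ such that finding tables with*
$$D(P,Q)\le \mathrm{opt}+\epsilon\|P\|_\gamma^\gamma$$
*is NP-hard, even for structures of in-degree at most 2. If $\gamma\neq1$, this remains true with $\mathrm{opt}$ replaced by $C\cdot\mathrm{opt}$, for every constant $C\ge1$.*

Part 2 needs no computability assumption, since each reduction uses finitely many rational constants depending on $g$. Part 1 is proved in section 7.

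### 5.2. *Systems of terms*

We pass through an optimization problem with variables in $[-1,1]$. For $u\in[-1,1]^k$ and a **pattern** $b\in\{0,1\}^k$, put

$$q_b(u)=\prod_{i:b_i=1}\frac{1+u_i}2\prod_{i:b_i=0}\frac{1-u_i}2 .$$

A **term** consists of $k\ge0$ distinct variables, a sign $s\in\{0,1\}$, and a **target** $(p_b)_{b\in\{0,1\}^k}$ of positive rationals. When $\gamma=1$ and $\kappa<\infty$, zeros are also allowed. The **mass** of the term is $\sum_bp_b$.

If $\gamma=1$, all patterns are called **principal** and we take $s=1$. If $\gamma\ne1$, only $(s,\dots,s)$ is principal. The **cost** of the term is

$$\varphi(u)=\sum_{b\text{ principal}}d(p_b,q_b(u)).$$

Its **remainder** is the same sum over the other patterns. Costs are continuous with values in $[0,\infty]$. When $\gamma=1$, they are convex in each variable separately.

A **system** is a list of $M$ terms. It is **balanced** if their masses average to 1. We write $\mathrm{val}(u)$ for the average cost, $\mathrm{rem}(u)$ for the average remainder, and $\mathrm{val}_T(u)$ for the average of the truncated costs $\min(T,\varphi_j(u))$.

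**Lemma 1 (embedding):** *Fix a finite set of targets and reals $T,\eta>0$. For every small enough $\rho_0>0$ and then every fixed integer $m\ge1$, the following holds. Any balanced system using these targets can be mapped in polynomial time to a structure $G$ of in-degree at most 2 and a sample with law $P$. There are numbers $\rho\in[\rho_0/2,\rho_0]$ and $\Lambda\ge\|P\|_\gamma^\gamma/2$, with $\Lambda=1$ if $\gamma=1$, such that:*

*(a) for every $u$, $\ \mathrm{opt}\le\Lambda\rho\,\big(\mathrm{val}(u)+2^{-m|\gamma-1|}\mathrm{rem}(u)\big)$;*

*(b) from the tables of any $Q\in\mathcal B(G)$ one can read polynomially many assignments, one of which satisfies*
$$\mathrm{val}_T(u)\le\frac{D(P,Q)}{\Lambda\rho}+\eta .$$

**Lemma 2 (symmetry breaking):** *Suppose that $\gamma=1$ and (LC) fails. There is a term, of some arity $k\ge1$, whose cost satisfies $\varphi(-u)=\varphi(u)$ and has no minimizer with $u_1=0$. This cost is finite everywhere if $g(0)<\infty$, and exactly on $(-1,1)^k$ otherwise.*

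**Lemma 3 (edges):** *Suppose that $\gamma=1$ and (LC) fails. There are constants $b_0\ge0$ and $\beta>0$, and a balanced system in two variables $u,u'$ and some auxiliary variables, with the following properties. Let $\chi=1$ if $u,u'$ have the same sign, counting 0 as positive, and let $\chi=0$ otherwise.*

*(a) The sum of the costs is always at least $b_0+\beta(\chi-1/100)$.*

*(b) For some $\tau>0$ and all $u,u'\in\{\pm\tau\}$, suitable auxiliary values make this sum equal to $b_0+\beta\chi$.*

**Lemma 4 (clauses):** *Suppose that $\gamma\ne1$. There are $\beta>0$ and a finite set of targets with the following property. Every formula with three distinct variables per clause can be translated into a balanced system with 11 terms per clause, such that:*

*(a) if the formula is satisfiable, some $u$ with coordinates $\pm1/3$ has $\mathrm{val}(u)=0$;*

*(b) every $u$ can be rounded to a truth assignment for which the 11 costs of each violated clause sum to at least $\beta$.*

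### 5.3. *Proofs*

**Proof of lemma 1:**

*The structure.* Let $N$ be the least power of two with $\rho:=M/(2N)\le\rho_0$. For $\rho_0<1/4$ we have $N>M$ and $\rho>\rho_0/2$. The roots of $G$ are the bits of two numbers $Z,Z'\in\mathbb Z/N\mathbb Z$, and one more bit $S$.

A value $(z,z',s)$ of the roots is a **cell**. It is **active, with term $j$,** if $z'=z+j$ and $s$ is the sign of term $j$, where $1\le j\le M$. A fraction $\rho$ of the cells is active.

Each $c\in\mathbb Z/N\mathbb Z$ will carry its own copy of the system. For each variable $v$ occurring in the system, write $i=(c,v)$. We add the following nodes, each with a rule.

1. The nodes $A_c=\mathbf 1[Z=c]$ and $\tilde A_c=A_c\wedge S$ are computed from $(Z,S)$ by a first circuit.
2. The node $B_i$ equals 1 when the cell $(c,Z',S)$ is active and its term contains $v$. These nodes are computed from $(Z',S)$ by a second circuit. Both circuits have polynomial size and fan-in at most 2, and every gate is a node.
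3. The node $X_i$ has parents $A_c,B_i$. Its row $A_c=B_i=1$ is called **free**. In its other rows the rule is $X_i=A_c$.
4. Only when $\gamma\ne1$, we add $E_i=X_i\oplus\tilde A_c$, $\ W_i=E_i\wedge B_i$, and a binary tree of gates computing $W=\bigvee_iW_i$. We also add $Y_1,\dots,Y_m$, each with sole parent $W$. These are independent fair coins if $\gamma>1$ and $W=1$, or if $\gamma<1$ and $W=0$. Otherwise they are zero.

The rules serve to define the data. The learner need not obey them.

Under the rules, an inactive cell uses no free row. An active cell $(z,z',s)$ uses the free rows of the $X_{(z,v)}$ with $v$ in its term, and their values form a pattern. Moreover, $W=1$ exactly when the cell is active and this pattern is not principal. Indeed, $W_i=1$ requires $B_i=1$. In that case either $A_c=0$, giving $E_i=0$, or the row is free, giving $E_i=X_i\oplus s$.

*The data.* Give each inactive cell mass $1/(2N^2)$. In an active cell, give pattern $b$ mass $p_b/(2N^2)$. Let all other nodes follow their rules. Balance makes this a probability law $P$. Its values have a common denominator of order $N^2$, so it is the empirical law of a sample of polynomial size.

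Let $K=2^m$ if $\gamma<1$, and $K=1$ otherwise. A **site** is a cell together with one of the $K$ values $y$ of $Y$ allowed when $W=0$. For $\gamma=1$ it is just a cell. Put

$$\omega=\frac1{2N^2K},\qquad\Lambda=\omega^{\gamma-1}.$$

There are $1/\omega$ sites. An inactive site determines one point, of mass $\omega$. An active site determines one point of mass $\omega p_b$ for each principal pattern $b$.

Splitting a pair of masses $(p,q)$ evenly among $K$ points multiplies its contribution to $D$, and to $\|P\|_\gamma^\gamma$, by $K^{1-\gamma}$. The rule for $Y$ therefore weights non-principal patterns by $2^{-m|\gamma-1|}$ relative to principal ones. In particular $\|P\|_\gamma^\gamma=\Lambda(1+O(\rho))$ uniformly in $m$, which is at most $2\Lambda$ for small $\rho_0$.

*Proof of (a).* Take fair roots and obey all rules. Put $(1+u_v)/2$ in the free row of every $X_{(c,v)}$. Inactive cells cost nothing, and active cells contribute exactly the stated amount.

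*Proof of (b).* Fix $Q$. For each $z$, define $u^z$ by letting $(1+u^z_v)/2$ be the parameter of the free row of $X_{(z,v)}$. We may assume $D(P,Q)\le T\Lambda\rho$, since otherwise (b) is trivial.

The points of a site $\xi=(z,z',s,y)$ all use the same entries outside the free rows. Write the product of these entries as $\omega\lambda(\xi)$, and factor it as $\lambda=\mu\sigma$. Here $\omega\mu$ is the product over the roots and the $Y$ nodes, and $\sigma\in[0,1]$ is the product over the other nodes. The average of $\mu$ over sites is at most 1. For fixed $s,y$, it is a function of $z$ times a function of $z'$.

Let $\varphi_j(\lambda;u)=\sum_{b\text{ principal}}d(p_b,\lambda q_b(u))$ for term $j$. Since $d\ge0$, we may discard all points not determined by a site:

$$\frac{D(P,Q)}\Lambda\ \ge\ \mathbb E_\xi\Big[\mathbf 1_{\text{inactive}}\;g(\lambda(\xi))+\mathbf 1_{\text{active}}\;\varphi_j(\lambda(\xi);u^z)\Big].\tag{2}$$

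In (2), $\xi$ is uniform and $j$ is its term. We show that $\lambda$ is close to 1 at most active sites. Let $\delta\in(0,1/5)$, to be fixed below.

*Step 1: most sites are good.* The minimum $g_\delta$ of $g$ on $[0,1-\delta^2]$ is positive. By (2), the sites that are active or have $\lambda<1-\delta^2$ form a fraction at most $\rho+T\rho/g_\delta$. Choose $\rho_0$ so that this is at most $\delta^2$. Since $\mu\ge\lambda$ and $\mathbb E\mu\le1$,

$$\mathbb E(\mu-1)_+\le\mathbb E(1-\mu)_+\le2\delta^2 .$$

Call a site **good** if it is inactive and $1-\delta\le\lambda\le\mu\le1+\delta$. By Markov's inequality, all but a fraction $3\delta$ of the sites are good.

*Step 2: three good sites control an active one.* Let $\xi=(z,z',s,y)$ be active, and suppose that

$$\xi_1=(z,t',s,y),\qquad\xi_2=(t,z',s,y),\qquad\xi_3=(t,t',s,y)$$

are good. Then $t\ne z$. We claim that every entry in $\sigma(\xi)$ also occurs in $\sigma(\xi_1)$ or $\sigma(\xi_2)$.

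The first circuit has the same values at $\xi$ and $\xi_1$. The second has the same values at $\xi$ and $\xi_2$. The tree computing $W$ is identically zero at all three sites. For the nodes indexed by $i=(c,v)$ there are four cases.

- If $c\notin\{z,t\}$, the values of $A_c,\tilde A_c,B_i$ agree at $\xi$ and $\xi_2$. Hence so do all entries used by $X_i,E_i,W_i$.
- If $c=t$, then $A_c=B_i=0$ at both $\xi$ and $\xi_1$, because $\xi_2$ and $\xi_3$ are inactive. The entries again agree.
- If $c=z$ and $v$ is not in the term, then $A_c=1$ and $B_i=0$ at both $\xi$ and $\xi_1$. The entries again agree.
- If $c=z$ and $v$ is in the term, then $X_i$ uses its free row and does not contribute to $\sigma(\xi)$. When $\gamma\neq1$, we have $X_i=\tilde A_c=s$, $E_i=0$ and $B_i=1$ at $\xi$. At $\xi_2$ we have $X_i=\tilde A_c=E_i=0$ and $B_i=1$. This covers $W_i$, and it covers $E_i$ if $s=0$. If $s=1$, then $X_i=\tilde A_c=1$ at $\xi_1$, which covers $E_i$.

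This proves the claim. Entries are at most 1, so $\sigma(\xi)\ge\sigma(\xi_1)\sigma(\xi_2)$. Together with the product form of $\mu$, this gives

$$\frac{\lambda(\xi_1)\lambda(\xi_2)}{\mu(\xi_3)}\le\lambda(\xi)\le\frac{\mu(\xi_1)\mu(\xi_2)}{\mu(\xi_3)} .$$

Hence $|\lambda(\xi)-1|\le4\delta$.

*Step 3: averaging.* Fix a term $j$ and draw $z,y,t,t'$ independently and uniformly, with $z'=z+j$ and $s$ its sign. Each of $\xi_1,\xi_2,\xi_3$ is uniform among the sites of sign $s$. Each therefore fails to be good with probability at most $6\delta$. So $|\lambda-1|\le4\delta$ at all but a fraction $18\delta$ of the active sites.

The finitely many functions $\min(T,\varphi_j(\lambda;u))$ are uniformly continuous for $\lambda\in[0,2]$. Choose $\delta$ so that $18\delta T\le\eta/2$, and so that moving $\lambda$ by at most $4\delta$ changes them by at most $\eta/2$. This choice does not depend on $m$ or on the system. Keeping only the active sites in (2), we obtain

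$$\frac{D(P,Q)}{\Lambda\rho}\ge\mathbb E_z\,\mathrm{val}_T(u^z)-\eta .$$

So one of the $N$ assignments $u^z$ satisfies (b). ∎

**Proof of lemma 2:**

*Case $\kappa<\infty$.* The function $h$ is continuous and not convex. So there are $t\in\mathbb R$ and $y>0$ with
$$h(t+y)+h(t-y)<2h(t),$$
and by continuity we may take $e^t$ rational. Define

$$\Phi_k(u)=h\Big(t+\sum_{i=1}^k\ln(1+u_i)\Big)+h\Big(t+\sum_{i=1}^k\ln(1-u_i)\Big).$$

Then $\Phi_0=2h(t)$, while $\Phi_k(y/k,\dots,y/k)$ tends to $h(t+y)+h(t-y)$. Let $k\ge1$ be the least integer with $\min\Phi_k<2h(t)$. Since
$$\Phi_k(0,v)=\Phi_{k-1}(v)\ge2h(t),$$
no minimizer of $\Phi_k$ has first coordinate zero.

Take the target equal to $p=2^{-k}e^{-t}$ on the two constant patterns and to zero elsewhere. As in (1), its cost is $\kappa+p\,\Phi_k$.

*Case $\kappa=\infty$.* Take $k=2$, $\ p_{00}=p_{11}=1/2$ and $p_{01}=p_{10}=p$, with $p\le3/16$ rational. The function $\varphi(0,\cdot)$ is even and convex, so
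$$\varphi(0,v)\ge\varphi(0,0)\ge2p\,g(1/(4p)).$$
Convexity and $g(1)=0$ give $g(3/(16p))\le\frac34g(1/(4p))$. Therefore

$$\varphi(\tfrac12,\tfrac12)\le\tfrac12g(\tfrac98)+\tfrac12g(\tfrac18)+\tfrac32\,p\,g(1/(4p)).$$

As $p\to0$, the quantity $p\,g(1/(4p))$ tends to infinity. For small $p$, no minimizer has first coordinate zero.

In both cases the target is invariant under complementing patterns, so the cost is even. On the boundary of the cube, one of the two constant patterns has probability zero. This gives the assertion on finiteness. ∎

**Proof of lemma 3:**

Write the cost of lemma 2 as $\varphi(u,v)$, with $u$ its first coordinate, and let $\varphi^*$ be its minimum. Define

$$\psi(u)=\min_v\varphi(u,v)-\varphi^*,\qquad \Gamma(u,u')=\min_v\big[\varphi(u,v)+\varphi(-u',v)\big]-2\varphi^* .$$

Both are continuous with values in $[0,\infty]$. The function $\psi$ is even, and its zero set is compact, nonempty and does not contain 0. Let $\tau$ be its least positive zero. If $g(0)=\infty$, then $\tau<1$.

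We have $\Gamma(\tau,-\tau)=\Gamma(-\tau,\tau)=0$. Put $\beta=\Gamma(\tau,\tau)=\Gamma(-\tau,-\tau)$. Taking $v=0$ shows that $\beta$ is finite. If $\beta$ were zero, then $(\tau,v)$ and $(-\tau,v)$ would both minimize $\varphi$ for some $v$. By convexity in the first coordinate, so would $(0,v)$. Hence $\beta>0$.

Let $\eta'=\beta/300$. Choose $\zeta\in(0,\tau)$ so that $\Gamma$ decreases by at most $\eta'$ when each argument moves by at most $\zeta$ from any of the four points $(\pm\tau,\pm\tau)$.

We now confine the variables near $\pm\tau$. The unary target $(\frac12,\frac12)$ has cost $V(u)=\frac12g(1+u)+\frac12g(1-u)$. This is even, convex and zero only at 0. So it is strictly increasing on $[0,1]$, and $V(\tau)$ is finite. Choose, in this order:

- a positive integer $k_2$ with $k_2(V(u)-V(\tau))\ge\beta$ whenever $|u|\ge\tau+\zeta$;
- $\zeta'\in(0,\zeta]$ with $k_2(V(\tau)-V(\tau-\zeta'))\le\eta'$;
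- a positive integer $k_1$ with $k_1\psi(u)\ge\beta+k_2V(\tau)$ whenever $|u|\le\tau-\zeta'$.

The function $U=k_1\psi+k_2(V-V(\tau))$ vanishes at $\pm\tau$. It is at least $-\eta'$ everywhere, and at least $\beta$ at distance $\zeta$ or more from $\{\pm\tau\}$. Consider

$$\Psi(u,u')=U(u)+U(u')+\Gamma(u,u').$$

On $\{\pm\tau\}^2$ it equals $\beta\chi$. If either argument is at distance at least $\zeta$ from $\{\pm\tau\}$, then $\Psi\ge\beta-\eta'$. Otherwise $\Psi\ge\beta\chi-3\eta'$. So $\Psi\ge\beta(\chi-1/100)$ everywhere.

Up to an additive constant, $\Psi$ is the minimum over auxiliary variables of a finite sum of costs. Integer weights are obtained by repeating terms, and $\varphi(-u',v)$ by flipping the first bit of the patterns.

It remains to balance this system. If it has $J_0$ terms of total mass $\nu$, add $J_1>\nu$ terms of arity zero, each of mass $(J_0+J_1-\nu)/J_1$. They only add a finite constant to the sum of the costs. ∎

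**Proof of lemma 4:**

Add two new Boolean variables $e,e'$ for each clause. Give each literal $\ell$, old or new, a real variable $u_\ell$, and put $\theta_\ell=(1+u_\ell)/2$.

Let $p\in(0,1)$ be rational. Consider the target with value $p$ on the principal pattern and with the mass $1-p$ shared equally among the other patterns. Its mass is 1. Its cost vanishes exactly when $\prod\theta=p$ if its sign is 1, and exactly when $\prod(1-\theta)=p$ if its sign is 0.

For a clause $\ell_1\vee\ell_2\vee\ell_3$, use such terms for the following 11 equations. For each of its five Boolean variables $x$, impose

$$\theta_x\theta_{\neg x}=\tfrac29,\qquad(1-\theta_x)(1-\theta_{\neg x})=\tfrac29 .$$

These say that $\{\theta_x,\theta_{\neg x}\}=\{\frac13,\frac23\}$. Then impose

$$\theta_{\ell_1}\theta_{\ell_2}\theta_{\ell_3}\theta_e\theta_{e'}=\tfrac8{243}.$$

Reading $\frac23$ as true, this says that exactly three of the five literals are true. Suitable $e,e'$ exist if and only if the clause holds, which proves (a).

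For (b), declare $x$ true when $\theta_x>\theta_{\neg x}$. A violated clause has $\theta_{\ell_i}\le\theta_{\neg\ell_i}$ for $i=1,2,3$. On this compact subset of $[0,1]^{10}$, the sum of the 11 costs is continuous and never zero. It is therefore bounded below by some $\beta>0$, the same for all clauses. ∎

**Proof of theorem 1, part 2:**

Costs are nonnegative, so $\sum_j\min(T,\varphi_j)\ge\min(T,\sum_j\varphi_j)$. We apply this to the terms of each edge or clause.

*Case $\gamma=1$.* Given a multigraph, take one variable per vertex. Place the system of lemma 3 on each edge, with private auxiliary variables. Let $J$ be its number of terms, and let $\chi^*$ be the least possible fraction of uncut edges. Apply lemma 1 with
$$T=b_0+\beta,\qquad\eta=\frac{\beta}{200J},$$
and put $\epsilon=\eta\rho_0/2$.

Lemmas 1(a) and 3(b) give $\mathrm{opt}\le\rho(b_0+\beta\chi^*)/J$. Suppose $D(P,Q)\le\mathrm{opt}+\epsilon$. By lemma 1(b), one of the assignments read from $Q$ satisfies
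$$J\,\mathrm{val}_T(u)\le b_0+\beta\chi^*+\beta/100 .$$
If its signs leave a fraction $\chi$ of the edges uncut, lemma 3(a) gives $J\,\mathrm{val}_T(u)\ge b_0+\beta(\chi-1/100)$. Hence $\chi\le\chi^*+1/50$. Trying all the assignments and keeping the best cut solves an NP-hard task of proposition B.

*Case $\gamma\ne1$.* Given a satisfiable formula, apply lemma 4, then lemma 1 with $T=\beta$ and $\eta=\beta/330$. Put $\epsilon=\eta\rho_0/4$, so that $\epsilon\|P\|_\gamma^\gamma\le\eta\Lambda\rho$.

At the assignment of lemma 4(a), the remainder is bounded by a constant depending only on $D$. By lemma 1(a), a large enough constant $m$ ensures $C\cdot\mathrm{opt}\le\eta\Lambda\rho$.

Any $Q$ with $D(P,Q)\le C\cdot\mathrm{opt}+\epsilon\|P\|_\gamma^\gamma$ therefore yields an assignment with $\mathrm{val}_T(u)\le3\eta=\beta/110$. By lemma 4(b), its rounding violates at most $1/10$ of the clauses. Proposition B concludes the proof. ∎

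REMARK. — The network in the proof of lemma 1(a) agrees with $P$ on all inactive cells. So $P$ is within total variation $\rho_0$ of $\mathcal B(G)$. Hardness thus persists under any fixed positive amount of misspecification, with $\epsilon$ depending on that amount.

## 6. Consequences for learning

### 6.1. *No criterion is both stable and tractable*

Take the structure without arcs and the law $P=(1-\eta)\delta_{\mathbf 0}+\eta\,\delta_{\mathbf 1}$ on $\{0,1\}^a$, where $0<\eta<1/2$. This is the network $\delta_{\mathbf 0}$ with a fraction $\eta$ of outliers.

Call a criterion **stable** if, for some such $\eta$, there are best fits for which $Q(\mathbf 0)$ does not tend to zero as $a\to\infty$. This is a very weak requirement. The $L^2$ loss meets it, since its best fit has $|Q(\mathbf 0)-(1-\eta)|\le\|P-\delta_{\mathbf 0}\|_2=\sqrt2\,\eta$.

**Corollary C1:** *Under (LC), every best fit satisfies $Q(\mathbf 0)\le\max\{(1-\eta)^a,\ 2^{-a}/\sqrt\eta\}$. Hence every stable criterion is NP-hard to optimize.*

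**Proof:** By proposition A and convexity, $h(-\infty)=\infty$. So all parameters $\theta_i$ of a best fit lie in $(0,1)$. Put $t_0=\ln(Q(\mathbf 0)/(1-\eta))$ and $t_1=\ln(Q(\mathbf 1)/\eta)$.

If $t_1\ge t_0$, then $\eta\,Q(\mathbf 0)^2\le Q(\mathbf 0)Q(\mathbf 1)\le4^{-a}$.

If $t_1<t_0$, then $t_1<0$, because $Q(\mathbf 0)+Q(\mathbf 1)\le1$. The one-sided derivatives $w_1=-h'_+(t_1)$ and $w_0=-h'_-(t_0)$ satisfy $w_1>0$ and $w_1\ge w_0$. The right derivative of $D$ in $\theta_i$ is nonnegative, so
$$\frac{(1-\eta)w_0}{1-\theta_i}\ge\frac{\eta w_1}{\theta_i}.$$
Thus $\theta_i\ge\eta$ for all $i$, and $Q(\mathbf 0)\le(1-\eta)^a$. ∎

### 6.2. *The likelihood lies on the boundary*

**Corollary C2:** *The power divergence $\big(\sum_xP^\alpha Q^{1-\alpha}-1\big)/(\alpha(\alpha-1))$, extended by its limits at $\alpha=0,1$, satisfies (LC) exactly when $\alpha\ge1$. No criterion with $g(0)<\infty$ satisfies (LC).*

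**Proof:** For $\alpha\le0$ we have $\kappa=\infty$. For $\alpha>0$, up to an additive constant, $h(t)=e^{(1-\alpha)t}/(\alpha(\alpha-1))$, or $h(t)=-t$ when $\alpha=1$. The last assertion holds because (LC) forces $h(-\infty)=\infty$. ∎

Gelly and Teytaud use the fact that their loss is an average over the examples, up to a term independent of $Q$. For any such criterion, $D(P,Q)-D(P,Q')$ is affine in $P$ for all positive laws $Q,Q'$.

**Corollary C3:** *Every criterion with this property is NP-hard to optimize, except the multiples of the Kullback–Leibler divergence.*

**Proof:** By theorem 1 we may assume $\gamma=1$. What remains is a known type of characterization (Csiszár, 1991), which we prove for completeness. Write $d(p,q)=qf(p/q)$, where $f(x)=xg(1/x)$ is convex.

Let $Q,Q'$ differ at two points, and move mass of $P$ between the first of these and a third point. Then $qf(p/q)-q'f(p/q')$ is affine in $p$, for all small positive $p,q,q'$. So $f'_+(cx)-f'_+(x)$ does not depend on $x$, for each $c>0$. Since $f'_+$ is monotone, it is an affine function of $\ln x$. Hence $f$ is a multiple of $x\ln x$ plus a multiple of $x-1$. ∎

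### 6.3. *Fitting for the evaluation of expectations*

The $L^2$ loss was motivated by the Cauchy–Schwarz bound on the error of an expectation. Suppose instead that the size of a function is measured under the fitted network. For $1<r<\infty$ and $\alpha=r/(r-1)$, duality gives

$$\sup\big\{|E_PF-E_QF|:\ E_Q|F|^r\le1\big\}^{\alpha}=\sum_x\frac{|P(x)-Q(x)|^\alpha}{Q(x)^{\alpha-1}} .$$

This is the $\chi^\alpha$-divergence of Vajda (1973), with $g(s)=s^{1-\alpha}|1-s|^\alpha$ and $\kappa=1$.

**Corollary C4:** *For rational $r>1$, this criterion can be minimized in polynomial time if $2\le r\le3$, and is NP-hard to approximate otherwise.*

**Proof:** We show that (LC) holds exactly for $3/2\le\alpha\le2$. Put $x=e^{-t}$ and $f(x)=|x-1|^\alpha$. Then $h=(f(x)-1)/x$ is continuously differentiable, and for $x\ne1$,
$$x\,h''(t)=x^2f''(x)-xf'(x)+f(x)-1 .$$
For $x=1+y>1$, this equals

$$\alpha(\alpha-1)y^{\alpha-2}+\alpha(2\alpha-3)y^{\alpha-1}+(\alpha-1)^2y^\alpha-1.\tag{3}$$

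If $\alpha>2$, then (3) tends to $-1$ as $y\to0$. If $\alpha<3/2$, its value at $y=1$ is $2\alpha(2\alpha-3)<0$.

Now let $3/2\le\alpha\le2$. Comparing coefficients, (3) is at least
$$\tfrac\alpha2\,y^{\alpha-2}+\big(1-\tfrac\alpha2\big)y^\alpha-1,$$
which is nonnegative by the weighted arithmetic-geometric mean inequality. For $x<1$, we have $x\,h''(t)=x^2f''(x)-\int_0^xsf''(s)\,ds$. This is nonnegative because $f''$ is positive and nondecreasing on $(0,1)$. ∎

## 7. Algorithmic aspects

### 7.1. *Optimization under (LC)*

**Proof of theorem 1, part 1:** Assume $\epsilon<1$, and write "poly" for a polynomial in $R$, $n$ and $\log(1/\epsilon)$. By (1), evaluating $D$ only requires $Q(x)$ at the examples. No inference is needed, whatever the treewidth.

Let $\theta_0$ have all coordinates equal to $1/2$. At $\theta_0$, the ratios $Q(x)/P(x)$ lie in $[2^{-a},n]$. Since $g$ is convex and computable in polynomial time, we can compute an integer $B\ge1$ with $D(\theta_0)\le B\le2^{\rm poly}$.

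Put $\zeta=\epsilon/(4B)$, and let $\theta^*$ be optimal. The point $(1-2\zeta)\theta^*+2\zeta\theta_0$ lies in the box $[\zeta,1-\zeta]^R$. By convexity (proposition A), its cost is at most $\mathrm{opt}+\epsilon/2$.

On the larger box $[\zeta/2,1-\zeta/2]^R$, all ratios lie in $[(\zeta/2)^a,n]$, so $0\le D\le2^{\rm poly}$. By convexity again, $D$ is $2^{\rm poly}$-Lipschitz on the smaller box.

A convex $L$-Lipschitz function on a rational box, given by an approximate evaluation oracle, can be minimized to within $\epsilon/2$ in time polynomial in the encoding length of the box and $\log(L/\epsilon)$. This is the ellipsoid method (Grötschel *et al.*, 1988, section 4.3). Applying it to the smaller box completes the proof. ∎

REMARK. — If $h$ is differentiable, setting the gradient of (1) to zero gives the description in section 2. An interior optimum is the frequency estimate in which example $x$ has weight $-h'(\ln(Q(x)/P(x)))$.

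### 7.2. *Faster inference does not suffice for the $L^2$ loss*

The algorithms of Gelly and Teytaud concentrate on evaluating $\sum_xQ(x)^2$. Their Monte Carlo method already estimates this sum to any inverse-polynomial precision. That is enough at the scale of theorem 1, since $\|P\|_2^2\ge1/n$. The obstruction lies in the search for the parameters.

## 8. Conclusion

We have:

1. classified the criteria of section 4 as polynomial or NP-hard to approximate, by the single condition (LC);
2. shown that the $L^2$ fit admits no polynomial-time constant-factor approximation unless P = NP;
3. shown that every stable criterion in this class is hard, as is every empirical average other than the likelihood;
4. identified the moment conditions under which fitting for expectations is tractable.

The hardness results are worst-case statements. They leave open the classification on trees and other restricted structures, and they do not exclude robust algorithms under assumptions on the tables. Non-convex criteria of degree one and non-separable criteria are outside the class. Finally, the positive result concerns optimization against the empirical law and gives no generalization bound.
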